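# Orthogonal Foliations of Signed-Quadratic Systems from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franchi showed that, for a minimally redundant signed-quadratic actuation map whose null vector has no zero entry, the manifolds orthogonal to the fibers are level sets of a logarithmic potential, and that those in the extremal orthants are mapped diffeomorphically onto the task space. This paper gives a short proof. The null space has only finitely many sign patterns. As a result, on each fiber within an open orthant, the potential controls distance in logarithmic coordinates. This one inequality gives both uniqueness and existence of the state with a given attainable task and a given potential. No auxiliary function is minimized, and no limit is computed at a face or at infinity. The proof covers every full-row-rank allocation matrix with a nontrivial null space. Under Franchi's hypotheses, the layers, portals, hinges and continuous global sections then follow by sorting $n$ numbers.

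## I. Introduction

Resolving redundancy means choosing, for each task, one of the many actuator states that produce it. For propeller-driven vehicles the task is $f(v)=A(v\odot|v|)$, where $v\in\mathbb R^n$ lists the signed rotor speeds and $A$ is an $m\times n$ matrix of rank $m$. A natural choice is to stay on a manifold orthogonal to the fibers of $f$. Franchi [1] studied these manifolds when $\ker A$ is spanned by one vector with no zero entry. His main theorem says that they are the level sets of an explicit potential $\Phi$, and that in the two *extremal* orthants $f$ maps each of them diffeomorphically onto $\mathbb R^m$. It provides smooth right inverses of $f$ along which no rotor stops.

The argument in [1] follows each fiber through the orthants, differentiates $\Phi$ along it, and finds the limits of $\Phi$ at the faces and at infinity. A later version by Franchi and Mizzoni [2] treats every degree of redundancy. It minimizes an entropy function on each fiber, after proving strict convexity, coercivity, and the absence of boundary minimizers. The same authors give an explicit smooth right inverse in [3, Prop. 10], without requiring orthogonality to the fibers.

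In the variables $v_i^2$, the theorem is a form of Birch's theorem [4], which also appears in chemical kinetics [5]. The shortest proof of it that I know minimizes a sum of exponential and linear terms over a subspace [6]. Its generalizations have been proved by Hadamard's global inversion theorem [7] and by intersection theory [8]. These proofs, like those of [1] and [2], establish existence by a separate argument from uniqueness.

The purpose here is a simpler proof of a known theorem. The contributions are as follows.

1. *One inequality for existence and uniqueness.* Lemma 1 compares two states with the same task in the same orthant. Its proof consists of matching signs.
2. *One argument for all orthants and all degrees of redundancy.* Theorems 1–3 deduce the main theorem of [1], in the generality of [2]. The only outside results used are the local inverse function theorem and the completeness and connectedness of Euclidean space.
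3. *The layer structure without boundary estimates.* Under the hypotheses of [1], the global sections and their boundary behavior follow from Theorem 2. Two auxiliary statements of [1] need correction, as Remark 3 explains.

The ingredients have precedents. In linear-algebraic form, Lemma 1 is the uniform bound on diagonally weighted pseudoinverses of Dikin [9], Stewart [10] and Todd [11]. It is proved here from scratch. Comparing sign patterns is the standard route to injectivity of exponential maps [7], [12], and the open-and-closed argument is classical. What I have not seen elsewhere is the use of this bound to obtain the existence half of the theorem. The potential and the calculation in Theorem 1 are from [1], [2].

Section II fixes the model, Section III proves the inequality, and Section IV completes the proof of the main theorem. Section V treats the layers. Section VI summarizes the results and compares the proofs, and Section VII concludes.

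## II. Signed-Quadratic Actuation Model

**Definition 1 (Actuation Map).** The kinetic space is $\mathcal V=\mathbb R^n$ and the task space is $\mathcal W=\mathbb R^m$. For $A\in\mathbb R^{m\times n}$, the actuation map is
$$f(v)=A\,g(v),\qquad g_i(v)=v_i|v_i|.$$
Its *fibers* are the sets $f^{-1}(w)$. An *orthant* always means one of the $2^n$ open orthants, and $\mathcal V_{\rm reg}$ denotes their union. An orthant is *extremal* if it meets $\ker A$, and *transitional* otherwise.

The map $g$ is a homeomorphism of $\mathbb R^n$ that takes each orthant onto itself. The map $f$ is $C^1$ on $\mathcal V$ and smooth on $\mathcal V_{\rm reg}$, with Jacobian
$$J_f(v)=2AD(v),\qquad D(v)=\operatorname{diag}(|v_1|,\dots,|v_n|).$$

**Assumption 1 (Redundancy).** Throughout, $\operatorname{rank}A=m$ and $1\le m<n$.

Put $r=n-m$, and let the columns of $B\in\mathbb R^{n\times r}$ be a basis of $\ker A$. The setting of [1] is the following special case, which is assumed only where stated.

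**Assumption 2 (Minimal and Strict Redundancy).** $r=1$, and $B=b$ is a unit vector with no zero entry.

Under Assumption 2, the extremal orthants are the two that contain $b$ and $-b$.

**Definition 2 (Logarithmic Coordinates and Potential).** For $v\in\mathcal V_{\rm reg}$, let
$$y_i(v)=\operatorname{sign}(v_i)\ln|v_i|,\qquad \Phi(v)=B^Ty(v)\in\mathbb R^r .$$
For an orthant $\mathcal O$ and $C\in\mathbb R^r$, let $\mathcal M_{C,\mathcal O}=\{v\in\mathcal O:\Phi(v)=C\}$.

Two elementary facts hold on every orthant $\mathcal O$.

- **(F1)** Both $g_i$ and $y_i$ are strictly increasing functions of $v_i$, with derivatives $2|v_i|$ and $1/|v_i|$.
- **(F2)** The map $y$ is a homeomorphism from $\mathcal O$ onto all of $\mathbb R^n$.

## III. Fibers in Logarithmic Coordinates

The *sign pattern* of $x\in\mathbb R^n$ is the vector $\operatorname{sign}(x)\in\{-1,0,1\}^n$.

**Lemma 1 (Sign Matching).** There is a constant $\kappa$, depending only on $B$, such that any two states $v,v'$ in the same orthant with $f(v)=f(v')$ satisfy
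$$\|y(v)-y(v')\|_1\le\kappa\,\|\Phi(v)-\Phi(v')\|_2. \tag{1}$$

*Proof.* For each of the finitely many sign patterns that occur in $\ker A$, choose one vector $Bd$ with that pattern, scaled so that its nonzero entries have modulus at least $1$. Let $\kappa$ be the largest of the norms $\|d\|_2$.

By (F1), $\delta=y(v)-y(v')$ has the same sign pattern as $g(v)-g(v')$, which lies in $\ker A$. The vector $Bd$ chosen for this pattern satisfies $|\delta_i|\le(Bd)_i\,\delta_i$ for every $i$. Summing gives
$$\|\delta\|_1\le d^TB^T\delta=d^T\big(\Phi(v)-\Phi(v')\big)\le\kappa\,\|\Phi(v)-\Phi(v')\|_2.\qquad\blacksquare$$

**Remark 1 (The Potential as Arc Length).** Under Assumption 2 no choice is needed. The vector $g(v)-g(v')$ is a multiple of $b$, so all the terms $b_i\delta_i$ have the same sign, and
$$|\Phi(v)-\Phi(v')|=\sum_{i=1}^n|b_i|\,|y_i(v)-y_i(v')|.$$
Thus $\Phi$ measures arc length along the fiber, in a weighted $\ell^1$ norm on the logarithmic coordinates.

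## IV. Orthogonal Manifolds in the Orthants

### A. Integrability

**Theorem 1 (Orthogonal Foliation).** Under Assumption 1, $\Phi$ is a submersion on $\mathcal V_{\rm reg}$ and
$$\ker d\Phi=(\ker J_f)^\perp .$$
Hence the distribution orthogonal to the fibers is integrable there, and the level sets $\mathcal M_{C,\mathcal O}$ are smooth $m$-dimensional integral manifolds.

*Proof.* We have $d\Phi=B^TD^{-1}$. Its rows are the transposed columns of $D^{-1}B$, which form a basis of $\ker(2AD)=\ker J_f$. $\blacksquare$

### B. Task and Potential as Global Coordinates

**Theorem 2 (Product Structure of an Orthant).** Under Assumption 1, for every orthant $\mathcal O$, the map
$$F=(f,\Phi):\mathcal O\to f(\mathcal O)\times\mathbb R^r$$
is a diffeomorphism between open subsets of $\mathbb R^n$. In particular, $f$ maps each $\mathcal M_{C,\mathcal O}$ diffeomorphically onto $f(\mathcal O)$.

*Proof.* By Theorem 1, $\ker dF=\ker J_f\cap(\ker J_f)^\perp=\{0\}$, so $F$ is a local diffeomorphism. By (1), it is injective. It is therefore a diffeomorphism onto the open set $F(\mathcal O)$.

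Fix $w\in f(\mathcal O)$. The set $S=\{C:(w,C)\in F(\mathcal O)\}$ is nonempty and open. To see that it is closed, let $F(v^k)=(w,C^k)$ with $v^k\in\mathcal O$ and $C^k\to C$. By (1), the sequence $y(v^k)$ is Cauchy. By (F2), $v^k$ converges to some $v\in\mathcal O$, and then $F(v)=(w,C)$. Since $\mathbb R^r$ is connected, $S=\mathbb R^r$. $\blacksquare$

### C. Extremal Orthants

**Theorem 3 (Main Theorem: Singularity-Free Right Inverses).** Under Assumption 1, let $\mathcal O$ be an extremal orthant and $C\in\mathbb R^r$. Then
$$f:\mathcal M_{C,\mathcal O}\to\mathcal W$$
is a diffeomorphism. Its inverse $s_C$ is a smooth right inverse of $f$ with values in $\mathcal O$, along which $J_f$ has rank $m$. Moreover, $\mathcal M_{C,\mathcal O}$ is closed in $\mathcal V$, so it has no limit point on a coordinate hyperplane.

*Proof.* Take $z\in\mathcal O\cap\ker A$. Every task has the form $w=Ax$, and $x+tz\in\mathcal O=g(\mathcal O)$ for large $t$. Hence $f(\mathcal O)=\mathcal W$, and Theorem 2 gives the diffeomorphism. The rank of $J_f=2AD$ is $m$ because $D$ is invertible on $\mathcal O$. Finally, $\mathcal M_{C,\mathcal O}=\{v\in\mathcal V:s_C(f(v))=v\}$ is closed. $\blacksquare$

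This completes the proof of the main theorem. Applying (1) to $s_C(w)$ and $s_{C'}(w)$ also gives a bound that is uniform over the unbounded task space.

**Corollary 1 (Dependence on the Level).** In the setting of Theorem 3, for all $w\in\mathcal W$ and $C,C'\in\mathbb R^r$,
$$\sum_{i=1}^n\left|\ln\frac{s_C(w)_i}{s_{C'}(w)_i}\right|\le\kappa\,\|C-C'\|_2 .$$

## V. Layer Partition and Global Orthogonal Sections

Assumption 2 holds throughout this section. The objects below were introduced in [1], and the use of ordered zero crossings comes from [1], [2].

### A. Layers, Portals and Hinges

**Definition 3 (Layers, Portals and Hinges).** Let $p(v)$ and $q(v)$ count the positive and the negative products $b_iv_i$. Define
$$\begin{aligned}
\text{the layers}\quad&\mathcal L_l=\{p=l,\ q=n-l\}, && 0\le l\le n,\\
\text{the portals}\quad&\mathcal P_l=\{p<l,\ q\le n-l\}, && 1\le l\le n,\\
\text{the hinge sets}\quad&\mathcal H_l=\{p<l,\ q<n-l\}, && 1\le l\le n-1.
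\end{aligned}$$

The layer $\mathcal L_l$ is a union of $\binom nl$ orthants, and $\mathcal L_0$ and $\mathcal L_n$ are the extremal ones. Since $\overline{\mathcal L_l}=\{p\le l,\ q\le n-l\}$, the portal $\mathcal P_l$ is the common boundary of $\mathcal L_{l-1}$ and $\mathcal L_l$.

The set $\mathcal H_l$ consists of the boundary points of the orthants of $\mathcal L_l$ at which both a positive and a negative product have dropped to zero. It is a union of closed $(n-2)$-dimensional faces, the *reciprocal hinges*. Each is specified by two vanishing coordinates and by $l-1$ positive products among the others. Their number is therefore $\binom n2\binom{n-2}{l-1}$.

Let $A^+$ be the pseudoinverse of $A$. The map
$$\gamma(w,\lambda)=g^{-1}(A^+w+\lambda b)$$
is a homeomorphism $\mathcal W\times\mathbb R\to\mathcal V$ with $f(\gamma(w,\lambda))=w$. Sort the linear forms $t_i(w)=-(A^+w)_i/b_i$ into continuous functions $\tau_1\le\dots\le\tau_n$, and put $\tau_0=-\infty$ and $\tau_{n+1}=+\infty$.

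**Lemma 2 (Position on a Fiber).** For $v=\gamma(w,\lambda)$,
$$\begin{aligned}
v\in\mathcal L_l&\iff\tau_l(w)<\lambda<\tau_{l+1}(w),\\
v\in\mathcal P_l&\iff\lambda=\tau_l(w),\\
v\in\mathcal H_l&\iff\tau_l(w)=\lambda=\tau_{l+1}(w).
\end{aligned}$$
In particular, $f$ maps each portal homeomorphically onto $\mathcal W$. The set $U_l=\{\tau_l<\tau_{l+1}\}$ is open and dense in $\mathcal W$. It is the disjoint union of the sets $f(\mathcal O)$ over the orthants $\mathcal O\subset\mathcal L_l$.

*Proof.* Since $g_i(v)/b_i=\lambda-t_i(w)$, the numbers $p(v)$ and $q(v)$ count the $t_i(w)$ below and above $\lambda$. This gives the three equivalences, and $w\mapsto\gamma(w,\tau_l(w))$ is a continuous inverse of $f|_{\mathcal P_l}$.

No coordinate changes sign while $\tau_l(w)<\lambda<\tau_{l+1}(w)$. So a fiber meets exactly one orthant of $\mathcal L_l$ if $w\in U_l$, and none otherwise.

The forms $t_i$ are pairwise distinct, since $t_i\equiv t_j$ would force $g_i/b_i\equiv g_j/b_j$ on $\mathcal V$. Hence the open set $U_l$ contains the complement of finitely many hyperplanes, and is dense. $\blacksquare$

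### B. Global Sections in Transitional Layers

**Definition 4 (Global Orthogonal Section).** For $1\le l\le n-1$ and $C\in\mathbb R$, let $\mathcal M^{(l)}_C$ be the union of the closures of the *petals* $\mathcal M_{C,\mathcal O}$, over the orthants $\mathcal O\subset\mathcal L_l$.

**Theorem 4 (Transitional Sections).** Under Assumptions 1 and 2, let $1\le l\le n-1$ and $C\in\mathbb R$.

1. The section $\mathcal M^{(l)}_C$ is the union of its petals and $\mathcal H_l$. The map $f:\mathcal M^{(l)}_C\to\mathcal W$ is a homeomorphism taking $0$ to $0$.
2. This map restricts to a diffeomorphism from $\mathcal M^{(l)}_C\setminus\mathcal H_l$ onto $\mathcal W\setminus f(\mathcal H_l)$. On $\mathcal H_l$, the rank of $J_f$ is less than $m$.
3. The closure of the petal in $\mathcal O$ meets $\partial\mathcal O$ exactly in $\mathcal H_l\cap\overline{\mathcal O}$.

*Proof.* *1)* By Lemma 2 and Theorem 2, over each $w\in U_l$ there is exactly one point $s(w)=\gamma(w,\lambda(w))$ of $\mathcal L_l$ with potential $C$. The map $s$ is smooth on $U_l$, and $s(U_l)$ is the union of the petals. For $w\notin U_l$, extend $s$ by setting $\lambda(w)=\tau_l(w)$. Then $s(\mathcal W\setminus U_l)=\mathcal H_l$ and $s(0)=0$.

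We have $\tau_l\le\lambda\le\tau_{l+1}$ everywhere, and the two continuous bounds agree off $U_l$. So $s$ is continuous at those points too. Thus $s$ is a continuous right inverse of $f$, and hence a homeomorphism onto the closed set $\{v:s(f(v))=v\}$. Since $U_l$ is dense, this set is the closure of $s(U_l)$, which is $\mathcal M^{(l)}_C$.

*2)* We have $\mathcal W\setminus f(\mathcal H_l)=U_l$, where $s$ is smooth. On $\mathcal H_l$ at least two coordinates vanish, so $2AD$ has at most $n-2=m-1$ nonzero columns.

*3)* By part 1, a limit point of the petal on $\partial\mathcal O$ lies in $\mathcal H_l$. Conversely, suppose that $v^k\in\mathcal O$ tends to $h\in\mathcal H_l$. Then the points $s(f(v^k))$ of the petal tend to $s(f(h))=h$. $\blacksquare$

**Remark 2 (Sweep Between Portals).** Let $0\le l\le n$ and $w\in U_l$. By (F1), each term $b_iy_i(\gamma(w,\lambda))$ increases with $\lambda$ on $(\tau_l(w),\tau_{l+1}(w))$. By Theorem 2, their sum takes every real value. So the point with potential $C$ tends to the lower end of this arc as $C\to-\infty$, and to the upper end as $C\to+\infty$. The finite ends lie on the portals. The boundary limits of [1, Thm. 5] are thus a consequence of Theorem 2.

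**Remark 3 (Two Corrections).** Neither point affects the main theorem.

(a) Item 4 of [1, Sec. VI] states that the sections partition the punctured kinetic space. The level sets partition only $\mathcal V_{\rm reg}$. By Theorems 3 and 4, a state with exactly one zero coordinate lies on no section. Also, a point of $\mathcal H_l$ lies on $\mathcal M^{(l)}_C$ for every $C$, as already observed in [2].

(b) Theorem 9 of [1] states that adjacent petals always join in a $C^1$ manner. This can fail when two entries of $b$ have equal modulus. Take $b=(1,1,1)/\sqrt3$, $l=2$ and $C=0$. Near $(0,0,2)$ the two petals are
$$v_2=-v_1v_3\quad(v_1>0),\qquad v_1=-v_2v_3\quad(v_2>0).$$
Their normal directions tend to $(2,1,0)$ and $(1,2,0)$, which are not parallel.

The statement does hold at a hinge point where only $v_i$ and $v_j$ vanish and $|b_i|<|b_j|$. Let $R$ be the sum of the other $n-2$ terms of $\Phi$, and let $\varepsilon=-\operatorname{sign}(b_jv_j)$. Near such a point the section is the graph
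$$v_i=\varepsilon\operatorname{sign}(b_i)\,e^{\varepsilon(C-R)/|b_i|}\,|v_j|^{|b_j|/|b_i|},$$
which is $C^1$ because the exponent of $|v_j|$ exceeds $1$.

## VI. Summary: The Foliation and Its Proofs

The four properties collected in [1, Sec. VI] have been obtained as follows.

1. *Extremal sections* are mapped diffeomorphically onto $\mathcal W$ (Theorem 3).
2. *Transitional sections* are mapped homeomorphically onto $\mathcal W$, and diffeomorphically away from the hinges (Theorem 4, under Assumption 2). Deleting the origin gives the punctured form stated in [1].
3. *Orthogonality* to the fibers holds on $\mathcal V_{\rm reg}$ (Theorem 1).
4. *The foliation* of $\mathcal V_{\rm reg}$ is a global product on each orthant (Theorem 2).

In each proof, the main work is to show that a level set meets a fiber exactly once. The table lists what this step requires.

| Proof | Redundancy | Uniqueness | Existence |
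|---|---|---|---|
| Franchi [1] | $r=1$ | Derivative of $\Phi$ along a parameterized fiber | Ordering of zero crossings; limits of $\Phi$ at the faces and at infinity, by type of orthant |
| Franchi–Mizzoni [2] | any $r$ | Hessian of an entropy function | Coercivity; a boundary derivative estimate; the first-order condition |
| Birch's theorem as in [6] | any $r$ | Monotonicity of the exponential | An auxiliary function; compactness of its sublevel sets; the first-order condition |
| Müller–Hofbauer–Regensburger [7] (a more general result) | any $r$ | Sign patterns | Asymptotics along rays; properness; Hadamard's theorem |
| This paper | any $r$ | Inequality (1) | Inequality (1) and connectedness |

For $r=1$ the argument of [1] can also be written briefly. In that case the saving is that the identity in Remark 1 replaces the parameterization, the derivative and all the endpoint cases. Unlike the one-variable argument, the present proof needs no change when $r>1$. It also gives the closedness of the extremal manifolds, for which [2] uses Gordan's alternative, and the uniform bound of Corollary 1.

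## VII. Conclusions

Within an orthant, the signed square and the signed logarithm both increase with each coordinate. Logarithmic displacements along a fiber therefore have the sign patterns of null vectors, and the potential controls their size. Orthogonality makes the task and the potential local coordinates, and this control makes them global. For every full-row-rank allocation matrix with $n>m$, fixing the potential in an extremal orthant then gives a smooth right inverse on the whole task space.
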